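\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}(#1)}
\newcommand{\tail}{\bar\Phi}
\newcommand{\bit}[1]{\textit{\textbf{#1}}}
\newcommand{\oprocend}{\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{\huge Optimal Decision-making in Gaussian Multi-armed Bandits\\
Is NP-hard and Can Be Ambiguity Averse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact Bayes-optimal policy for the standard Gaussian multi-armed bandit, with independent Gaussian priors, Gaussian rewards of known variance, and a finite horizon. Heuristics for this problem, including those used to model human choice, rest on two premises. One is that the optimal policy is intractable. The other is that uncertainty about an arm is a reason to select it. We prove the first premise and show that the second is false for the optimal policy. Computing the optimal expected reward, or just an optimal first selection, is strongly NP-hard. This holds with unit noise variance when the horizon and the prior means and standard deviations are integers bounded by a polynomial in the number of arms. Consequently, the minimal Bayesian regret has no fully polynomial-time approximation scheme unless P${}={}$NP. We then show that any two Gaussian priors with different variances can be placed in a four-armed task whose unique optimal first selection is the less uncertain of the two, however much lower its mean is. Both results follow from an embedding of a scheduling game into the bandit problem, which exploits a cost of delay that geometric discounting does not have.
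\end{abstract}

\section{Introduction}
Suppose that you have moved to a new city for one year, and that each morning you must pick a route to work. A map gives you a guess at how good each route is, and you trust some of these guesses more than others. Which route should you take on the first day? You might doubt that the best plan for the whole year can be worked out. You would probably be confident of one thing, though. If a route looks better than another and also leaves more room for a pleasant surprise, then you should not begin with the other.

This is a finite-horizon Bayesian multi-armed bandit problem~\cite{BJK56,BF85}. In its standard Gaussian form, the belief about each arm consists of a mean and a variance, and the arms are independent. Dynamic programming defines an optimal policy, but the dimension of its state space grows with the number of arms.

Reverdy, Srivastava, and Leonard~\cite{RSL14} took this difficulty as the starting point for a model of human decision-making. Their upper credible limit (UCL) algorithm selects the arm with the largest sum of a posterior mean and an \emph{ambiguity bonus} proportional to the posterior standard deviation. A bonus of this kind has been measured in human subjects~\cite{WGWLC14}. The approach depends on both of the judgments in our example: exact optimization is out of reach, and uncertainty counts in an arm's favor. In this paper we ask whether these judgments are correct.

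A large state space does not by itself make a problem hard. With an infinite horizon and geometric discounting, Gittins~\cite{Git79} showed that the same state space decomposes into one index per arm. With a finite horizon, index rules lose exact optimality but keep strong regret guarantees~\cite{Lai87,Lat16}. Constant-factor approximations of the optimal reward are also known for broad classes of Bayesian bandits~\cite{GM13,Ma18}.

The closest hardness results concern other models. Papadimitriou and Tsitsiklis~\cite{PT99} proved PSPACE-hardness for restless bandits, in which arms change while they are not selected. Madani, Lizotte, and Greiner~\cite{MLG04} proved NP-hardness for a budgeted selection problem with arm-dependent sampling costs. Fu, Li, and Liu~\cite{FLL23} proved NP-hardness for a variant of Weitzman's search problem~\cite{Wei79} in which inspection is optional. These reductions encode a hard instance in transition rules, costs, or specially designed distributions. The Gaussian bandit has none of these freedoms, and we know of no earlier hardness result for it.

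The ambiguity bonus has considerable theoretical support. The Gittins index of a Gaussian arm increases with its prior variance~\cite{GW92,Yao06}. Yu~\cite{Yu11} proved that the optimal finite-horizon \emph{value} increases with the prior variance of each arm, for any number of arms. Whether the optimal \emph{selection} behaves in the same way is a more delicate question. Berry~\cite{Ber72} conjectured that, of two Bernoulli arms with equal prior means, the less well known one is an optimal first selection.

Our contributions are threefold.

First, we show that the Gaussian bandit contains a scheduling game. An arm with a very low mean and a very large variance, which we call a \emph{long shot}, can be tuned so that the cost of trying it nearly cancels the expected prize. As the deadline approaches, the prize shrinks and the cost does not. Long shots are therefore urgent, and they compete for early time slots with the ordinary arms, whose outcomes determine which long shots are worth trying.

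Second, we prove that the Gaussian bandit is strongly NP-hard. We reduce a planar satisfiability problem to the scheduling game. The order of the long shots encodes a truth assignment, and the ordinary arms check the clauses.

Third, we prove that the optimal policy can be ambiguity averse to an arbitrary degree. The analogue of Berry's conjecture is thus false for four Gaussian arms, and no index that increases with the mean and the variance is optimal in general.

In Section~\ref{sec:review} we define the task. In Section~\ref{sec:game} we introduce the scheduling game and embed it in the task. Section~\ref{sec:hard} treats complexity, Section~\ref{sec:averse} treats ambiguity aversion, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{A review of the finite-horizon Gaussian bandit}\label{sec:review}

\subsection{The task and its optimal policy}
There are $N$ arms with independent unknown mean rewards $\theta_k\sim\mathcal N(\mu_k,\sigma_k^2)$, where $\sigma_k>0$. At each time $t\in\{1,\dots,T\}$ the decision-maker selects an arm $i_t$ and receives $\theta_{i_t}$ plus independent $\mathcal N(0,\sigma_s^2)$ noise. A policy may use all past observations and private randomness. Define
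\[
Q(k)=\sup_{\text{policies with } i_1=k}\E\sum_{t=1}^T\theta_{i_t},
\qquad V=\max_k Q(k).
\]
Arm $k$ is an optimal first selection if $Q(k)=V$. The minimal Bayesian regret is $T\,\E\max_k\theta_k-V$.

We write $\varphi$ for the standard Gaussian density and $\tail$ for its upper tail probability. For a standard Gaussian $Z$, set
\[
\psi(z)=\E(Z-z)^+=\varphi(z)-z\tail(z).
\]
Then $\psi'=-\tail$ and $\psi''=\varphi$. The second and third convergents of the continued fraction for $\tail/\varphi$~\cite[26.2.14]{AS64} give
\begin{equation}\label{eq:mills}
z\le \tail(z)/\psi(z)\le z+2/z,\qquad z>0.
\end{equation}

\subsection{The noiseless task}
If $\sigma_s=0$, one selection reveals $\theta_k$. We write $Q^0$ in place of $Q$ in this case. The next lemma lets us design noiseless tasks, and afterwards restore the noise and round the parameters.

\begin{lemma}[\bit{Effect of noise and rounding}]\label{lem:noise}
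Let $Q$ belong to a task with parameters $(\mu_l,\sigma_l)$ and noise level $\sigma_s$. Let $Q^0$ belong to a noiseless task with parameters $(\mu_l',\sigma_l')$ and the same horizon. For every arm $k$,
\[
|Q(k)-Q^0(k)|\le T\sum_{l=1}^N\big(|\mu_l-\mu_l'|+|\sigma_l-\sigma_l'|+\sigma_s\big).
\]
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\section{A scheduling game inside the Gaussian bandit}\label{sec:game}

\subsection{The long-shot game}
The game has $N$ arms of two kinds. Each \emph{probe} $i$ has a hidden value $X_i\sim\mathcal N(\mu_i,\sigma_i^2)$, and these values are independent. There is at least one probe, and we set $Y=\max_i X_i$. Each \emph{long shot} $j$ has a threshold $d_j\in\mathbb R$ and a delay cost $v_j>0$. From now on, the index $i$ ranges over probes and $j$ over long shots.

At each time $t=1,2,\dots$, the player either stops or selects an arm not selected before. Selecting probe $i$ reveals $X_i$ and pays nothing. Selecting long shot $j$ at time $t$ reveals nothing and adds
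\[
d_j-v_jt-Y
\]
to the final payoff. Here $Y$ is the maximum over all probes, selected or not. Let $G(k)$ be the supremum of the expected payoff over all strategies, possibly randomized, that select arm $k$ first.

\subsection{Embedding the game in the bandit task}
Given a horizon $T$, let $z>0$ be the unique solution of $T\psi(z)=z$, and let $S=T\tail(z)$. We turn probe $i$ into a bandit arm with $\theta_i=X_i$. We turn long shot $j$ into a bandit arm with
\begin{equation}\label{eq:longshot}
\theta_j=d_j+s_j(Z_j-z),\qquad s_j=(1+S)v_jT/z,
\end{equation}
where the $Z_j$ are independent standard Gaussians. Trying such an arm costs about $s_jz$, and its expected prize over the horizon is about $Ts_j\psi(z)$. Our choice of $z$ makes these two large terms cancel.

\begin{theorem}[\bit{Embedding of the long-shot game}]\label{thm:embed}
For each $\kappa\ge1$ there is an integer $c(\kappa)$ with the following property. Suppose that $L\ge\max\{N,2\}$ and that, for all $i$ and $j$,
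\[
\sigma_i\in[1/\kappa,\kappa],\quad v_j\in[1/L,L],\quad \mu_i^2,\,d_j^2\le\log L.
\]
If $T\ge L^{c(\kappa)}$, then the noiseless task defined above satisfies
\[
\big|Q^0(k)-C_0-(1+S)G(k)\big|\le(1+S)/L
\]
for every arm $k$, where $C_0=T\,\E Y+\sum_i\E(X_i-Y)$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}[\bit{Deadlines versus discounting}]\emph{
Under geometric discounting, postponing a long shot multiplies its cost and its prize by the same factor. An arm that barely breaks even can therefore wait almost for free. Under a deadline, postponement leaves the cost unchanged and removes one step from the prize. This loss, $s_j\psi(z)=(1+S)v_j$, is the source of the delay cost in the game.}\oprocend
\end{remark}

\section{The complexity of optimal decision-making}\label{sec:hard}
We first show that a deterministic ordering problem is hard. We then realize that problem as a long-shot game, and hence as a bandit task.

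\subsection{An ordering problem}
In the ordering problem, each probe carries numbers $(a_i,\lambda_i)$ with $\lambda_i\in[1,3]$, and each of the $K$ long shots carries numbers $(y_j,u_j)$. For a linear order $\pi$ of all the arms, write $i\prec j$ if $i$ precedes $j$. Let $r_j\in\{1,\dots,K\}$ be the rank of $j$ among the long shots. The value of the order is
\begin{equation}\label{eq:F}
F(\pi)=\sum_{i\prec j}(a_i-\lambda_iy_j-u_j)-\sum_j u_jr_j.
\end{equation}
Let $F_k$ be the largest value of an order that begins with arm $k$, and let $F_{\max}=\max_kF_k$.

Call a formula in conjunctive normal form on variables $1,\dots,n$ \emph{noncrossing} if it has two properties. First, every clause has one, two, or three literals, which are all positive or all negative. Second, no two clauses $C,C'$ of the same sign have variables $e,f\in C$ and $e',f'\in C'$ with $e<e'<f<f'$.

De Berg and Khosravi~\cite{dBK12} proved that satisfiability is NP-complete for formulas with the first property that are given with a planar drawing having the variables on a line, the positive clauses above it, and the negative clauses below it. Numbering the variables along the line makes such a formula noncrossing. Hence satisfiability of noncrossing formulas is NP-hard.

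\begin{lemma}[\bit{Orders encode truth assignments}]\label{lem:order}
From a noncrossing formula with at least one clause, one can compute in polynomial time a rational instance of the ordering problem and a number $F_*$. The number of arms $N$ is at least the number of variables plus the number of clauses, and all data are polynomially bounded in the size of the formula. Moreover:
\begin{enumerate}
\item if the formula is satisfiable then $F_{\max}\ge F_*$, and otherwise $F_{\max}\le F_*-1$;
\item if the formula is satisfiable, then from any arm $k$ with $F_k>F_{\max}-1$ one can read off the value of variable $n$ in some satisfying assignment.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

\subsection{Realizing the ordering problem as a game}
Suppose that the thresholds lie far in the upper tails of the probes. Selecting probe $i$ before long shot $j$ then costs $v_j$ and saves about $\E(X_i-d_j)^+$, because $j$ can be dropped when $X_i>d_j$. Over a short range of thresholds this saving is nearly linear in $d_j$. The two parameters of a Gaussian prior suffice to set its intercept and its slope.

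Consider an ordering instance with at least one probe. Let $B\ge2$ be an integer that bounds $N$ and all of $|a_i|,|y_j|,|u_j|$. For an integer constant $c_0$, put $\delta=B^{-c_0}$ and $p=\delta^2$. Define $z_0$ and $z_i$ by $\tail(z_0)=p$ and $\tail(z_i)=\lambda_ip$, and let $w=\psi(z_0)$. The game has parameters
\begin{equation}\label{eq:params}
\begin{aligned}
\sigma_i&=(w+p\delta a_i)/\psi(z_i), &\mu_i&=-\sigma_iz_i,\\
v_j&=w+p\delta u_j, & d_j&=\delta y_j.
\end{aligned}
\end{equation}

\begin{lemma}[\bit{Value of the game with high thresholds}]\label{lem:rare}
If $c_0$ is a sufficiently large absolute constant, then the game~\eqref{eq:params} satisfies the hypotheses of Theorem~\ref{thm:embed} with $\kappa=4$ and $L=p^{-32}$. For every arm $k$,
\[
|G(k)-C_1-p\delta F_k|\le p\delta/10,
\]
where $C_1=\sum_j(d_j-\E Y)-wK(K+1)/2$.
\end{lemma}
\begin{proof}
See Appendix D.
\end{proof}

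\subsection{Hardness of the Gaussian bandit}

\begin{theorem}[\bit{Strong NP-hardness}]\label{thm:hard}
There is an absolute constant $c$ with the following property. Consider $N$-armed Gaussian bandit tasks with independent priors and $\sigma_s=1$, in which $T$ and all $\mu_k$ and $\sigma_k$ are integers of absolute value at most $N^c$. Unless $\mathrm P=\mathrm{NP}$:
\begin{enumerate}
\item no polynomial-time algorithm computes $V$ to within an additive error of $1$;
\item no polynomial-time algorithm finds an arm $k$ with $Q(k)\ge V-1$, and in particular none finds an optimal first selection;
\item the minimal Bayesian regret has no fully polynomial-time approximation scheme.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

\begin{remark}[\bit{Scope of the theorem}]\emph{
The horizon is polynomial in $N$, so the hardness does not come from writing a long horizon in binary. By the second statement, unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time policy always comes within $1$ of the optimal expected reward. The same holds for the models of~\cite{RSL14} with correlated priors, transition costs, or a graph of allowed moves, when general Gaussian priors are permitted, since each then contains the standard task. Our instances have unequal prior variances that are much larger than the noise variance. Their relative gap is inverse polynomial, so the theorem does not exclude approximation within a fixed factor $1+\epsilon$.}\oprocend
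\end{remark}

\section{Ambiguity aversion of the optimal policy}\label{sec:averse}
Call an arm \emph{dominated} if another arm has both a larger mean and a larger variance. A rule that maximizes an index increasing in both quantities never selects a dominated arm. This applies to the deterministic UCL algorithm and to the Gittins index rule. It does not apply to the optimal policy.

\begin{theorem}[\bit{A dominated arm can be uniquely optimal}]\label{thm:averse}
Let $\sigma_1>\sigma_2>0$, and let $\mu_1,\mu_2\in\mathbb R$ be arbitrary. For every sufficiently large $T$, there are Gaussian priors for two further arms such that, for all sufficiently small $\sigma_s>0$, arm $2$ is the unique optimal first selection in the four-armed task.
\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

The added arms are both long shots. Arm~3 is very urgent, but it is worth trying only if arms 1 and 2 both turn out to be poor. Arm~4 is almost always worth trying, but it is less urgent and must wait until the decision about arm~3 has been made. The quickest way to make that decision is to find one arm that is not poor. When the standard for being poor is low enough, the arm with the smaller variance is the one more likely to clear it, whatever the two means are.

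\begin{remark}[\bit{Interpreting the ambiguity bonus}]\emph{
Since $\mu_1-\mu_2$ is arbitrary, the optimal policy may give up any amount of immediate reward in order to select the less uncertain arm. This is consistent with the monotonicity of the value proved in~\cite{Yu11}, because an arm can be more valuable to have and yet better to try later. It follows that ambiguity-averse choices in a many-armed task are not, by themselves, proof of suboptimal behavior. The theorem concerns exact optimality. In our examples, the advantage of starting with arm~2 is small compared with the total regret.}\oprocend
\end{remark}

\section{Conclusions}\label{sec:concl}
We examined the optimal policy for the finite-horizon Gaussian bandit with independent priors. We showed that the task contains a scheduling game, and we used this game to prove that optimal play is strongly NP-hard. This justifies the turn to heuristics even in the conjugate model. The same game shows that the optimal policy can strictly prefer an arm with a lower mean and a lower variance.

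Several questions remain. We do not know whether the Gaussian task is hard for a class larger than NP, or whether hardness persists for Bernoulli rewards with beta priors. Theorem~\ref{thm:averse} uses four arms and says nothing about two or three. Its construction also suggests a behavioral experiment: a subject's preference between two fixed options could be measured as long shots are added to the task.

\section*{Appendix}

\subsection{Proof of the effect of noise and rounding}
\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Couple two noiseless tasks by writing $\theta_l=\mu_l+\sigma_lZ_l$ and $\theta_l'=\mu_l'+\sigma_l'Z_l$. In both tasks, selecting arm $l$ reveals $Z_l$, so they have the same policies. The expected rewards of a policy in the two tasks differ by at most
\[
T\,\E\max_l|\theta_l-\theta_l'|\le T\sum_l\big(|\mu_l-\mu_l'|+|\sigma_l-\sigma_l'|\big).
\]
It remains to place the noisy value between two noiseless values. It is at most the noiseless value with parameters $(\mu_l,\sigma_l)$, because noise can be simulated.

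For the other direction, consider policies that use only the first reward from each arm. The posterior mean of $\theta_l$ given that reward is Gaussian with mean $\mu_l$ and standard deviation $\hat\sigma_l=\sigma_l^2/\sqrt{\sigma_l^2+\sigma_s^2}$. Conditioning on all the first rewards shows that these policies earn exactly what they earn in the noiseless task with parameters $(\mu_l,\hat\sigma_l)$. Since $0\le\sigma_l-\hat\sigma_l\le\sigma_s$, the lemma follows.
\end{proof}

\subsection{Proof of the embedding}
\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Call a quantity \emph{negligible} if its absolute value is at most $(1+S)L^{D}T^{-\eta}$, where $D,\eta>0$ depend only on $\kappa$. It suffices to prove that the error is negligible, and then to take $c(\kappa)$ large.

For large $T$ we have $z\ge1$. Since $z=T\psi(z)\le Te^{-z^2/2}$, we also have $z^2\le2\log T$. Write $q=\tail(z)=S/T$. From~\eqref{eq:mills} and~\eqref{eq:longshot},
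\begin{equation}\label{eq:facts}
\begin{gathered}
z^2\le S\le z^2+2,\qquad q\le(2\log T+2)/T,\\
T\varphi(z)=z(1+S),\qquad z/s_j\le L/T\le 1.
\end{gathered}
\end{equation}
The moments $\E|Y-d_j|$ and $\E(Y-X_i)^2$ are bounded by a power of $L$ that depends only on $\kappa$. So is
\[
\E\big[(Y-d_j)^2e^{|Y-d_j|}\big]\le2\sum_i\E e^{2|X_i-d_j|}\le4Ne^{4\sqrt{\log L}+2\kappa^2}.
\]

\emph{Step 1: a single long shot.} For $t\le N$ and $y\in\mathbb R$, define
\begin{align*}
\underline g_j(t,y)&=\E(\theta_j-y)+(T-t)\,\E[(\theta_j-y)\ind{Z_j>z}],\\
\overline g_j(t,y)&=\E(\theta_j-y)+(T-t)\,\E(\theta_j-y)^+ .
\end{align*}
Using $T\psi(z)=z$ and $s_j\psi(z)=(1+S)v_j$, we obtain
\begin{equation}\label{eq:glow}
\underline g_j(t,y)=(1+S)(d_j-v_jt-y)-tq(d_j-y).
\end{equation}
Put $x=(y-d_j)/s_j$. Then
\[
\overline g_j-\underline g_j=(T-t)s_j\big[\psi(z+x)-\psi(z)+\tail(z)x\big].
\]
Since $\varphi(z+u)\le\varphi(z)e^{z|u|}$, the bracket lies between $0$ and $x^2\varphi(z)e^{z|x|}/2$. By~\eqref{eq:facts},
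\begin{equation}\label{eq:gup}
0\le\overline g_j-\underline g_j\le(1+S)\frac LT(y-d_j)^2e^{|y-d_j|}.
\end{equation}

\emph{Step 2: lower bound.} Take a game strategy that begins with arm $k$. Let $\mathcal A$ be the set of long shots it selects, and let $t_j$ be their selection times. In the bandit task, follow this strategy, then select the remaining probes, and then stay with the best probe. Make one exception: as soon as a selected long shot has $Z_j>z$, stay with it until the horizon.

The total reward minus $TY$ is at least $\sum_i(X_i-Y)$ plus the sum, over the long shots actually reached, of
\[
(\theta_j-Y)\big(1+(T-t_j)\ind{Z_j>z}\big).
\]
Condition on the probe values and the private randomness. A long shot $j\in\mathcal A$ is then reached with a probability $\omega_j\in[1-Nq,1]$, independently of $Z_j$. The expected reward is therefore at least
\[
C_0+\E\sum_{j\in\mathcal A}\omega_j\,\underline g_j(t_j,Y).
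\]
By~\eqref{eq:facts} and~\eqref{eq:glow}, the last term differs negligibly from $1+S$ times the expected game payoff. This proves the lower bound on $Q^0(k)$.

\emph{Step 3: upper bound.} Take any bandit policy that begins with arm $k$. A repeated selection gives no information. We may therefore postpone all repetitions and replace them by selections of the best arm found, without lowering the reward on any path. So assume that the policy selects $\tau\le N$ distinct arms and then stays with the best of them, whose value we call $b$.

Let $\mathcal A$ be the set of selected long shots, with selection times $t_j\le\tau$, and let $\mathcal U$ be the set of unselected probes. Since $(b-Y)^+\le\sum_{j\in\mathcal A}(\theta_j-Y)^+$, the total reward is at most
\begin{multline*}
TY+\sum_i(X_i-Y)+R\\
+\sum_{j\in\mathcal A}\big[\theta_j-Y+(T-t_j)(\theta_j-Y)^+\big],
\end{multline*}
where
\[
R=\sum_{i\in\mathcal U}(Y-X_i)-(T-N)(Y-b)^+ .
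\]
Neither $Y$ nor the event $\{t_j=t\}$ depends on $Z_j$. Hence the sum over $\mathcal A$ has expectation $\E\sum_{j\in\mathcal A}\overline g_j(t_j,Y)$. The first $\tau$ selections form a game strategy in which the $Z_j$ serve as private randomness. By~\eqref{eq:glow} and~\eqref{eq:gup}, this expectation is at most $(1+S)G(k)$ plus a negligible term.

It remains to bound $\E R$ from above. Put $h=\sqrt{\log T}/(2\kappa)$. If $c(\kappa)\ge16\kappa^2$, then $|\mu_i|,|d_j|\le h/2$. For large $T$, the inequality $\psi(x)\ge\tail(x+1)$ and the Gaussian tail bound give
\begin{gather*}
\E(X_i-h)^+\ge\kappa^{-1}\psi\big(\sqrt{\log T}\big)\ge\kappa^{-1}T^{-2/3},\\
\prob(X_i>h)\le T^{-1/(32\kappa^4)}.
\end{gather*}

Suppose first that $b\le h$. If $\mathcal U$ is empty, then $R\le0$. Otherwise use $Y-X_i\le(Y-b)^++h-X_i$ and $(Y-b)^+\ge(X_i-h)^+$ for $i\in\mathcal U$. Given the history, the unselected probes still have their prior distributions. The conditional expectation of $R$ is thus at most
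\[
3Nh/2-(T-2N)\kappa^{-1}T^{-2/3},
\]
which is negative when $c(\kappa)$ is large.

If $b>h$, then some $X_i>h$ or some $Z_j>z$. This event has probability at most $N(T^{-1/(32\kappa^4)}+q)$. Since $R\le\sum_i(Y-X_i)$, the Cauchy--Schwarz inequality bounds its contribution to $\E R$ by a negligible term.
\end{proof}

\subsection{Proof that orders encode truth assignments}
The functions $h^\pm$ below come from the classical lifting of a subdivided convex polygon to a convex surface~\cite{DRS10}. The properties we need are proved directly.

\begin{proof}[Proof of Lemma~\ref{lem:order}]
We identify true with $+1$ and false with $-1$. A clause $C$ of sign $s\in\{\pm1\}$ is a set of variables, and it is satisfied if one of them has the value $s$. In this proof, $m$ ranges over the variables.

\emph{Step 1: one quadratic per clause.} A \emph{chord} of sign $s$ is a pair $e\le f$ of variables that lie in a common clause of sign $s$. Let $A$ be one more than the total number of chords of both signs, and define
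\[
h^s(m)=\sum_{(e,f)}|(m-e)(m-f)|-Am^2,
\]
where the sum is over chords of sign $s$.

Fix a clause $C$ and a chord $(e,f)$, both of sign $s$. The product $(m-e)(m-f)$ cannot be positive at one variable of $C$ and negative at another, since that would be a crossing. Let $\varepsilon_{ef}$ be the common sign of its nonzero values on $C$, and let $\varepsilon_{ef}=0$ if it vanishes on all of $C$. Define
\begin{align*}
q_C(m)&=\sum_{(e,f)}\varepsilon_{ef}(m-e)(m-f)-Am^2\\
&=-M_Cm^2+\beta_Cm+\gamma_C .
\end{align*}
The coefficients are integers, and $1\le M_C\le2A$. We claim that
\begin{equation}\label{eq:lift}
h^s(m)-q_C(m)\ \begin{cases}=0,&m\in C,\\ \ge1,&m\notin C.\end{cases}
\end{equation}
Each chord contributes a nonnegative integer to this difference, and it contributes zero if $m\in C$. Let $m\notin C$. If $|C|\le2$, the chord $(\min C,\max C)$ has $\varepsilon=0$ and contributes a positive amount. If $C=\{e<f<g\}$, then $\varepsilon_{ef}=\varepsilon_{fg}=1$ and $\varepsilon_{eg}=-1$. A positive contribution comes from $(e,f)$ if $e<m<f$, from $(f,g)$ if $f<m<g$, and from $(e,g)$ otherwise. This proves~\eqref{eq:lift}.

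\emph{Step 2: the long shots.} Define $b_0=0$ and
\[
b_m=h^-(m)-h^+(m)-b_{m-1}.
\]
Let $H$ be a large integer, chosen below. For each variable $m$ and each $x\in\{\pm1\}$, create a long shot $j=(m,x)$ with
\[
m_j=m,\quad y_j=x\big(H-h^x(m)\big)-b_{m-1},\quad u_j=m-2y_j .
\]
The two $y$-values of variable $m$ sum to $b_m-b_{m-1}$. The \emph{score} of probe $i$ is its contribution to~\eqref{eq:F}. This is the sum, over the long shots $j$ that follow it, of
\begin{equation}\label{eq:entry}
a_i-m_j+(2-\lambda_i)y_j .
\end{equation}
Moving one probe changes no other term of $F$. The rank term in~\eqref{eq:F} has absolute value at most $U=K\sum_j|u_j|$.

Call an order \emph{regular} if, for every $m$, its last $2m$ long shots are those of the variables $1,\dots,m$. A regular order defines an assignment: $x_m$ is the value $x$ for which $(m,x)$ is the later of the two long shots of $m$. Every assignment arises in this way. In a regular order, the sums over the last $\ell$ long shots are
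\[
\begin{array}{c|c|c}
\ell&\sum m_j&\sum y_j\\\hline
2m-1&m^2&x_m\big(H-h^{x_m}(m)\big)\\
2m&m(m+1)&b_m
\end{array}
\]

\emph{Step 3: the clause probes.} A probe for a clause $C$ of sign $s$ has
\[
a=\beta_C/(2M_C),\qquad\lambda=2-s/M_C\in[1,3].
\]
Define its \emph{normalized score} as $M_C$ times its score, plus $\gamma_C+\beta_C/2$. Suppose that it is followed by $\ell$ long shots in a regular order. By~\eqref{eq:entry} and the table, the normalized score for $\ell=2m-1$ is
\begin{align}
&H-\big(h^s(m)-q_C(m)\big)&&\text{if }x_m=s,\label{eq:good}\\
&-H+h^{-s}(m)+q_C(m)&&\text{if }x_m=-s.\label{eq:bad}
\end{align}
For even $\ell$, including $\ell=0$, it is polynomially bounded and does not depend on $H$. Choose a polynomially bounded $H$ for which the values~\eqref{eq:bad} and the values at even $\ell$ are all at most $H-2A$, for every clause.

Let $\tau_C$ be the score that corresponds to the normalized score $H$. The case $\ell=0$ shows that $\tau_C\ge0$. By~\eqref{eq:lift} and~\eqref{eq:good}, the best score of the probe over all positions in a regular order equals $\tau_C$ if $C$ is satisfied, and is at most $\tau_C-1/(2A)$ otherwise. If the probe precedes all the long shots, its score is at most $\tau_C-1$. We include $R_1=2A(2U+1)$ such probes for each clause.

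\emph{Step 4: the separating probes.} For $1\le m<n$, a separating probe has $a=m+1/2$ and $\lambda=2$. Its terms~\eqref{eq:entry} are $m+1/2-m_j$. It attains its largest possible score $\tau_m$ exactly when the long shots that follow it are those of the variables $1,\dots,m$. Otherwise it loses at least $1/2$, and it loses at least $1$ if it precedes all the long shots.

Let $W$ be the sum of the absolute values of~\eqref{eq:entry} over all long shots and over one probe per clause. We include $R_2=2\lceil R_1W+2U+1\rceil$ separating probes for each $m$. All the numbers in the construction are polynomially bounded.

\emph{Step 5: the gap.} Put
\[
F_*=R_1\sum_C\tau_C+R_2\sum_{m<n}\tau_m-U .
\]
A satisfying assignment, with every probe in its best position, gives $F\ge F_*$. A regular order whose assignment violates a clause has
\[
F\le F_*+2U-R_1/(2A)=F_*-1 .
\]
An irregular order has
\[
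F\le F_*+2U+R_1W-R_2/2\le F_*-1 .
\]
This proves the first statement.

Now let the formula be satisfiable and let $F(\pi)>F_{\max}-1$. Then $\pi$ is regular and its assignment satisfies the formula. It cannot begin with a probe, because moving that probe to its best position would increase $F$ by at least $1$. Hence $\pi$ begins with the long shot $(n,-x_n)$, which identifies $x_n$. This proves the second statement.
\end{proof}

\subsection{Proof of the value of the game with high thresholds}
\begin{proof}[Proof of Lemma~\ref{lem:rare}]
Implied constants in this proof are absolute, and limits are taken as $c_0\to\infty$, uniformly in $B\ge2$. Since $z_0^2\le2\log(1/p)$, we have $B^4z_0\delta\to0$.

\emph{Step 1: the parameters.} We have $1\le z_i\le z_0$ and $z_i/z_0\to1$. By~\eqref{eq:mills}, $wz_0/p\to1$ and $\psi(z_i)/(\lambda_iw)\to1$. It follows that $\lambda_i\sigma_i\to1$ and $v_j/w\to1$. Thus, for large $c_0$,
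\[
\sigma_i\in[\tfrac14,4],\quad p^2\le v_j\le p,\quad\mu_i^2\le32\log(1/p),\quad|d_j|\le1 .
\]
This verifies the hypotheses of Theorem~\ref{thm:embed}.

Let $w_i(y)=\E(X_i-y)^+$. By~\eqref{eq:params}, $w_i(0)=w+p\delta a_i$ and $w_i'(0)=-\lambda_ip$. Put $\rho=2B\delta$. On $[-\rho,\rho]$, the density $w_i''$ of $X_i$ is at most $4\varphi(z_i)e^{4z_i\rho}=O(z_0p)$. Consequently $\prob(X_i>-\rho)=O(p)$, $w_i(-\rho)=O(p)$, and
\[
w_i(d_j)-v_j=p\delta(a_i-\lambda_iy_j-u_j)+O(z_0pB^2\delta^2).
\]
For an order $\pi$, let $t_j$ be the position of long shot $j$ among all the arms, and set
\[
J(\pi)=\sum_j\Big(d_j-v_jt_j-\E Y+\sum_{i\prec j}w_i(d_j)\Big).
\]
Since $t_j=r_j+\#\{i:i\prec j\}$,
\[
J(\pi)=C_1+p\delta F(\pi)+O(z_0pB^4\delta^2).
\]
It now suffices to show that $G(k)$ is within $O(N^3p^2)$ of the maximum of $J$ over orders that begin with $k$, since both error terms are $o(p\delta)$.

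\emph{Step 2: lower bound.} Select the arms in the order $\pi$, but skip long shot $j$ if an earlier probe has $X_i>d_j$. Skipping only advances the later selections. If $j$ is skipped, then $Y-d_j+v_jt_j\ge\max_{i\prec j}(X_i-d_j)^+$. In either case the payoff from $j$ is at least
\[
d_j-v_jt_j-Y+\max_{i\prec j}(X_i-d_j)^+,
\]
where an empty maximum is zero. A maximum of nonnegative numbers is at least their sum minus the sum of their pairwise minima. For distinct probes $i,i'$, the expected minimum is at most $w_i(d_j)\prob(X_{i'}>d_j)=O(p^2)$. The expected payoff is therefore at least $J(\pi)-O(N^3p^2)$.

\emph{Step 3: upper bound.} Take any strategy that begins with $k$, and let $\mathcal A$ be the set of long shots it selects. When it stops, append the unselected arms in a fixed order. This gives a random order $\pi$ that begins with $k$. The payoff equals
\begin{equation}\label{eq:split}
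\sum_j(d_j-v_jt_j-Y)+\sum_{j\notin\mathcal A}(Y-d_j+v_jt_j).
\end{equation}
Condition on the history and the private randomness at the stopping time. Let $b$ be the largest probe value seen, with $b=-\infty$ if there is none. Put $\bar w=\sum_iw_i(-\rho)=O(Np)$. The conditional expectation of $Y$ is at most $\max\{b,-\rho\}+\bar w$.

If $b\le-\rho$, each term of the second sum in~\eqref{eq:split} has conditional expectation at most $-\rho+\bar w+B\delta+Np\le0$. If $b>-\rho$, its conditional expectation is at most
\[
\sum_{i\prec j}(X_i-d_j)^++\bar w+Np .
\]
Moreover, $\prob(b>-\rho)=O(Np)$. So the second sum has expectation at most
\[
\sum_{i,j}\E\big[\ind{i\prec j}(X_i-d_j)^+\big]+O(N^3p^2).
\]
The value $X_i$ cannot affect any decision made before probe $i$ is selected, so the event $\{i\prec j\}$ is independent of $X_i$. The last sum thus equals $\E\sum_{i\prec j}w_i(d_j)$. Hence the expected payoff is at most $\E J(\pi)+O(N^3p^2)$.
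\end{proof}

\subsection{Proof of strong NP-hardness}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given a noncrossing formula, build the ordering instance of Lemma~\ref{lem:order} and then the game of Lemma~\ref{lem:rare}, with $B$ polynomially bounded. Embed the game by Theorem~\ref{thm:embed}, with $L=p^{-32}$ and $T=L^{c(4)}$. Put $g=(1+S)p\delta$ and $C_2=C_0+(1+S)C_1$. Since $1/L\le p\delta/10$,
\[
|Q^0(k)-C_2-gF_k|\le g/5 .
\]
Multiply all prior means and standard deviations by $\Lambda=100TN/(p\delta)$. This multiplies $Q^0$ by $\Lambda$. Replace each parameter by an integer within distance $1$ of it, and set $\sigma_s=1$. The standard deviations remain positive. By Lemma~\ref{lem:noise}, these two changes alter each value by at most $3TN\le0.03\Lambda g$. The resulting task satisfies
\begin{equation}\label{eq:final}
|Q(k)-\Lambda C_2-\Lambda gF_k|\le\Lambda g/4,\qquad\Lambda g\ge100 .
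\end{equation}

All its parameters are polynomially bounded in the size of the formula, and hence in $N$. They need to be computed only to inverse polynomial accuracy. They are obtained by arithmetic, by evaluating $\tail$ and $\psi$, and by solving monotone equations in one variable, and every denominator is at least inverse polynomial. Power series and bisection therefore give them in polynomial time. The expected maximum of independent Gaussians is a one-dimensional integral, so quadrature also gives $\Lambda C_2$ to any fixed accuracy in polynomial time.

For the first statement, compare $V$ with
\[
\Lambda C_2+\Lambda g(F_*-1/2).
\]
By~\eqref{eq:final} and Lemma~\ref{lem:order}, $V$ exceeds this number by at least $25$ if the formula is satisfiable, and falls short of it by at least $25$ otherwise.

For the second statement, suppose that $Q(k)\ge V-1$. Then~\eqref{eq:final} gives $F_k\ge F_{\max}-0.51$. If the formula is satisfiable, Lemma~\ref{lem:order} yields a value of variable $n$ that extends to a satisfying assignment. Substitute this value, delete the satisfied clauses, and remove the variable from the others. Reject if a clause becomes empty or if $k$ is not a long shot of variable $n$. Otherwise the new formula is noncrossing, and we repeat, accepting when no clause is left. This decides satisfiability with at most $n$ calls.

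For the third statement, the minimal Bayesian regret is at most $2T\sum_k(|\mu_k|+\sigma_k)$, which is polynomial in $N$. A fully polynomial-time approximation scheme would compute it to within $1/2$ in polynomial time. Computing $T\,\E\max_k\theta_k$ to within $1/2$ by quadrature would then give $V$ to within $1$.
\end{proof}

\subsection{Proof of ambiguity aversion}
\begin{proof}[Proof of Theorem~\ref{thm:averse}]
We construct a game with probes $1,2$ and long shots $3,4$ in which $G(2)>G(k)$ for every $k\ne2$. The theorem then follows from Theorem~\ref{thm:embed} with $L$ large and from Lemma~\ref{lem:noise} with $\sigma_s$ small.

Since $\sigma_1>\sigma_2$, a sufficiently negative $y$ satisfies
\[
\alpha:=\prob(X_1<y-1)>2\alpha',\quad\text{where }\alpha':=\prob(X_2<y).
\]
Define
\begin{gather*}
v_3=\tfrac13\min_i\E(X_i-y)^+,\qquad d_3=y+3v_3,\\
\gamma=\min\{1,v_3\}\,\prob(X_2<y-1),\qquad v_4=\alpha\gamma/3 .
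\end{gather*}
Choose $d_4$ so large that
\[
\eta:=\E(Y+4v_4-d_4)^+<(\alpha-2\alpha')v_4 .
\]
Put $G_0=\E(y-Y)^++d_4-\E Y$.

\emph{Beginning with arm 2.} If $X_2\ge y$, select arm~4 and stop. Otherwise select arm~1, then arm~3 provided that $Y<y$, and then arm~4. Arm~3 pays $(y-Y)^+$. Arm~4 is selected at time~2 with probability $1-\alpha'$, and by time~4 otherwise. Hence
\begin{equation}\label{eq:G2}
G(2)\ge G_0-(2+2\alpha')v_4 .
\end{equation}

\emph{A bound for every strategy.} Let $\Omega$ be the event that the strategy does not use its first two moves on the two probes. Let $\Delta$ be $(y-Y)^+$ minus the payoff from arm~3, and let $\zeta=\min\{(y-Y)^+,v_3\}$. If arm~3 is selected at time $t$, then
\[
\Delta=(Y-y)^++(t-3)v_3 .
\]
Outside $\Omega$, arm~3 is not selected before time~3, so $\Delta\ge0$. On $\Omega$ there are two cases. If arm~3 is selected at time~4 or never, then $\Delta\ge\zeta$. If it is selected by time~3, then some probe is unobserved at that moment, so the conditional expectation of $\Delta$ is at least $3v_3-2v_3=v_3\ge\zeta$. Therefore $\E\Delta\ge\E[\zeta\,\ind{\Omega}]$.

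Let $t_4$ be the time at which arm~4 is selected, with $t_4=4$ if it never is. The payoff from arm~4 is at most $d_4-v_4t_4-Y+(Y+4v_4-d_4)^+$. The expected payoff of the strategy is thus at most
\[
G_0+\eta-\E\big[\zeta\,\ind{\Omega}+v_4t_4\big].
\]

\emph{Beginning with another arm.} On the event $\{X_1<y-1\}$ we have $\E[\zeta\mid X_1]\ge\gamma$. If the first selection is arm~3 or arm~4, then $\Omega$ is certain and
\[
\E\zeta\ge\alpha\gamma=3v_4\ge(2+\alpha)v_4 .
\]
If the first selection is arm~1, then $\Omega$ is determined by $X_1$ and the private randomness. In this case $t_4\ge2$ always, and $t_4\ge3$ outside $\Omega$. Hence
\[
\E\big[\zeta\,\ind{\Omega}+v_4t_4\big]\ge2v_4+\alpha\min\{\gamma,v_4\}=(2+\alpha)v_4 .
\]
In all three cases, $G(k)\le G_0+\eta-(2+\alpha)v_4$. By~\eqref{eq:G2} and the choice of $d_4$, this is less than $G(2)$.
\end{proof}

\end{document}
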